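# Characterizing Inverse Scaling and Emergence in Few-Shot Multitask Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The average loss of a multitask model improves predictably with size, while individual tasks can jump, deteriorate and recover. We determine which task risk curves are possible for optimal linear representations with Bayes-optimal few-shot heads. Concatenation gives a *merging law*: the average risk at size $R_1+\dots+R_m$ is at most the average of each task's best risk at sizes $R_1,\dots,R_m$. Our main theorem says that there is no other constraint. Any curves obeying this law are realized, to arbitrary accuracy after rescaling size, by a linear regression problem with isotropic Gaussian features. Three sharp consequences follow. Inverse scaling must reverse, and a convex average curve determines its exact worst-case recovery rate. Given the risks of all smaller models, the next model is constrained only in its average risk. Finally, there is an exact weight threshold below which a task can follow any curve under a prescribed scaling law.

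## 1 INTRODUCTION

The average loss of language models follows regular scaling laws (Kaplan et al., 2020). Individual tasks are much less regular. Some emerge abruptly (Wei et al., 2022), some get worse with scale (McKenzie et al., 2023), and several of the latter recover in still larger models (Wei et al., 2023). Forecasts of task performance from smaller models are often unreliable (Lourie et al., 2025).

Ildiz, Zhao and Oymak (2024) proposed that these effects come from tasks competing for a shared representation of dimension $R$. With infinitely many samples per task, they identified all possible curves: each task's risk is non-increasing, and the average is convex. Inverse scaling therefore needs the few-shot setting. There they gave examples of it, but no description of what can and cannot occur. This leaves the question:

> **Q:** Which individual risk curves can optimal few-shot representations produce? What does the average scaling law force on a single task?

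We answer this question for arbitrary task priors, with both the representation and the heads optimized. The behaviors we find are thus properties of the learning problem and cannot be attributed to a poor estimator. Our contributions are:

(i) **A complete characterization.** A collection of curves is attainable if and only if it obeys the merging law (Theorem 3.3). Necessity is elementary. Sufficiency is the main result, and it controls every nearly optimal subspace. Both directions extend to a single in-context head that is not told the task family (Theorem 3.8).

(ii) **Inverse scaling must become U-shaped.** Let $F$ be the optimal average risk. The weighted deterioration of all tasks between sizes $R$ and $S$ is at most $F(S)-F(S+R)$. This is sharp for every convex average curve. Under a power law with exponent $\alpha$, the worst case decays as $RS^{-\alpha-1}$ (Theorem 4.1).

(iii) **The limits of predicting emergence.** We find the exact set of risks that the next model can have, given all previous ones (Theorem 4.2). We also find the exact weight below which a task is unconstrained (Theorem 4.3). Complete loss of a perfectly learned task already occurs with two Gaussian families (Proposition 4.4).

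### 1.1 Related Works

**Individual task risks:** The closest work is Ildiz et al. (2024), whose few-shot analysis uses the minimum-norm interpolating head. Theorem 3.3 is a few-shot counterpart, for optimal heads, of their population result (their Theorem 3.5). In Michaud et al. (2023) and Huang et al. (2026), capacity is filled in a fixed order of utility, so the optimal task curves are monotone. Stiles and Wornell (2026) show that the relative priority of two tasks can reverse as an information budget grows. Gao (2026) studies which task gains are jointly achievable at given widths in a tensor model. Chen et al. (2021) design multiple-descent curves for one task, using features that are not optimized. The observation that a large shared module can contain several smaller models is standard; see Wu et al. (2020). We know of no earlier converse showing that it accounts for all constraints across sizes.

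**All-or-nothing transitions:** Bayes risk can jump from trivial to negligible as the sample size grows (Reeves et al., 2019; Niles-Weed and Zadik, 2021). As in that literature, we show that nothing is learned by comparing the data with a null model. We also use spherical codes (Shannon, 1959), multiple-access decoding (Cover and Thomas, 2006), and the idea of channel resolvability (Han and Verdú, 1993). Interference that only a favored receiver can decode appears in secrecy coding (Lai and El Gamal, 2008). Here the learner chooses its own channel by choosing a subspace, so the lower bound must hold for all subspaces at once.

## 2 PROBLEM SETUP

**Notation:** Write $[M]=\{1,\dots,M\}$, $t_+=\max(t,0)$, and $\operatorname{corr}(u,u')=\langle u,u'\rangle/(\|u\|\|u'\|)$. For a finite set $B$ of integers, $\operatorname{sum}(B)$ is the sum of its elements. Logarithms are natural.

There are $K$ task families with weights $\pi_k>0$ summing to one. A task from family $k$ is a vector $\beta\sim\mathcal D_k$ in $\mathbb R^d$, where $\mathbb E\beta=0$ and $\mathbb E\|\beta\|^2=1$. Its samples are
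$$y_i=x_i^\top\beta+\sigma\varepsilon_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \varepsilon_i\sim\mathcal N(0,1),$$
with all draws independent. The matrix $X$ has rows $x_i^\top$. We fix $\pi$ and $\sigma>0$ throughout, except in Proposition 4.4. A *problem* is a choice of $d$, the priors $\mathcal D_k$, and the number of shots $N$.

A representation is a subspace $W\subseteq\mathbb R^d$, with orthogonal projection $P$. A head sees $Z_N=(Px_i,y_i)_{i\le N}$ and a fresh query $Px$. The individual and average excess risks are
$$\mathcal R_k(W)=\inf_h\ \mathbb E_{\beta\sim\mathcal D_k}\big(h(Z_N,Px)-x^\top\beta\big)^2,\qquad \mathcal R(W)=\sum_k\pi_k\mathcal R_k(W),$$
where $h$ ranges over measurable functions. For such heads, a representation matrix matters only through its range. Risks lie in $[0,1]$, and $\mathcal R_k(\{0\})=1$.

Let $F(R)=\min_{\dim W\le R}\mathcal R(W)$. The minimum exists: in the coordinates of an orthonormal basis of $W$, the data law is continuous in total variation as the basis varies, and truncating the query label shows that the risk is continuous too.

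We call $W$ *$\tau$-optimal at size $R$* if $\dim W\le R$ and $\mathcal R(W)\le F(R)+\tau$. For any choice of optimal representations $W_R^*$, the *task curves* are $r_k(R)=\mathcal R_k(W_R^*)$.

## 3 CHARACTERIZATION OF TASK CURVES

This section states the characterization and describes the construction behind it. Appendix A contains the proofs.

### 3.1 The Merging Law and Its Converse

**Observation 3.1 (Merging law)** *Let $\dim W_i\le R_i$ for $i\in[m]$, and let $W$ be $\tau$-optimal at a size $R\ge\sum_iR_i$. Then*
$$\mathcal R(W)\le\sum_k\pi_k\min_i\mathcal R_k(W_i)+\tau .$$

The proof uses only that representations can be concatenated and that a head can ignore features. It applies equally to other feature distributions, unequal sample sizes, and nonlinear model classes with these two properties.

**Definition 3.2** *A profile is a map $v:\{0,\dots,M\}\to[0,1]^K$ with $v(0)=(1,\dots,1)$. For $B\subseteq[M]$, set*
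$$v_k(B)=\min_{i\in B\cup\{0\}}v_k(i),\qquad \bar v(B)=\sum_k\pi_kv_k(B),\qquad \bar v(j)=\sum_k\pi_kv_k(j).$$
*The profile is attainable if, for every $\epsilon>0$, there are a problem and an integer $L\ge1$ whose task curves satisfy $|r_k(jL)-v_k(j)|\le\epsilon$ for all $j,k$.*

**Theorem 3.3 (Characterization)** *A profile is attainable if and only if*
$$\bar v(j)\le\bar v(B)\qquad\text{for all } j\in[M],\ B\subseteq[M]\text{ with }\operatorname{sum}(B)\le j. \tag{1}$$

Sufficiency holds in the following stronger form, which does not depend on tie-breaking or exact optimization.

**Theorem 3.4 (Realization)** *Let $v$ satisfy (1), let $\epsilon\in(0,1)$, and set $\tau=\epsilon\min_k\pi_k/(10M)$. Let $N=N(L)$ satisfy $\log L=o(N)$ and $N=o(L)$. For all large $L$, there is a problem with $N$ shots, unit-norm tasks and $d\le M(2M+1)L$ with the following property. If $0\le j\le M$ and $W$ is $\tau$-optimal at a size $R\in[jL,(j+1-\epsilon)L]$, then*
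$$|\mathcal R_k(W)-v_k(j)|\le\epsilon\qquad\text{for every }k.$$

The curves are therefore prescribed at all sizes below $(M+1)L$, apart from transition windows of length $\epsilon L$. Any collection of non-increasing curves satisfies (1). In particular, the average risk itself can fall from nearly one to nearly zero inside one window. This happens in squared loss, so it is not an effect of a discontinuous metric of the kind studied by Schaeffer et al. (2023).

### 3.2 Tasks with Interchangeable Keys

To make (1) tight, two representations must be able to solve the same task while sharing almost none of their dimensions. This looks impossible in linear regression, because any representation that solves a task must nearly contain $\beta$.

We resolve the difficulty by separating representation from identification. Almost all of the energy of $\beta$ lies in a small block that is cheap to represent. However, $N$ shots fall just short of identifying this main component. The remaining energy lies in several weak *keys*, each in its own large block. Representing any one key in full lets the head decode it jointly with the main component. Representing a fraction of every key gives nothing.

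**Parameters.** Fix $\eta\in(0,1)$ and $a>0$ with $Ma<1$ and $Ma\le\eta\sigma^2$. Put
$$b=1-Ma,\qquad \nu=1+\sigma^2,\qquad w=\sigma^2+Ma.$$
Choose constants $h_0,h_1,\gamma>0$ such that
$$h_0>\frac{1+2\gamma}{2}\log\frac\nu w,\qquad h_1>(1+2\gamma)\frac{a(1-\eta)}{2\sigma^2}, \tag{2}$$
$$h_0+h_1<\frac12\log\frac{\nu}{w-a},\qquad h_0<\frac12\log\frac{\nu-a}{w-a}. \tag{3}$$
To see that this is possible, take $\gamma=0$ and equality in (2). Then (3) holds strictly, because $\nu>w$ and
$$\log\frac{w}{w-a}>\frac aw\ge\frac{a}{(1+\eta)\sigma^2}>\frac{a(1-\eta)}{\sigma^2}.$$
A small perturbation makes all four inequalities strict.

**Blocks.** All limits below are as $L\to\infty$, with $N$ as in Theorem 3.4. Decompose $\mathbb R^d=V_0\oplus V_1\oplus\dots\oplus V_{2M}$ orthogonally, with dimensions
$$d_0=\lceil\sqrt{NL}\rceil,\qquad d_j=jL-d_0\quad(j\ge1).$$
Let $\Pi_j$ project onto $V_j$. The fraction of block $j$ represented by $W$ is $p_j(W)=\operatorname{tr}(P\Pi_j)/d_j$. Set $\delta=(N/d_0)^{1/8}$, so that $\delta\to0$ and $\log(1/\delta)=o(N)$.

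**Lemma 3.5** *For large $L$, there are sets $C_j\subset V_j$ of unit vectors, with $|C_0|=\lceil e^{Nh_0}\rceil$ and $|C_j|=\lceil e^{Nh_1}\rceil$ for $j\ge1$, such that:*

*(a) distinct $c,c'\in C_j$ satisfy $|\langle c,c'\rangle|\le\delta^2/2$;*

*(b) if $\|z\|\le1$, at most $2/\delta^2$ vectors $c\in C_j$ satisfy $|\langle c,z\rangle|>\delta$;*

*(c) for every subspace $W$, the average of $\big|\|Pc\|^2-p_j(W)\big|$ over $c\in C_j$ is at most $4\delta$.*

**Tasks.** A *type* is a set $J\subset[2M]$ with $|J|=M$. A task of type $J$ is
$$\beta=s\Big(\sqrt b\,c_0+\sqrt a\sum_{j\in J}c_j\Big), \tag{4}$$
where $s\in\{\pm1\}$ and the $c_j\in C_j$ are independent and uniform. It is centered and has unit norm.

**Proposition 3.6 (Partial keys give nothing)** *Suppose $W\supseteq V_0$ and $p_j(W)\le1-\eta$ for every $j\in J$. With at most $(1+\gamma)N$ shots, every head has risk at least $1-o(1)$ on type $J$, uniformly in $W$ and $J$.*

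**Proposition 3.7 (One full key suffices)** *For each $j\in[M]$, there is an $N$-shot head on $V_0\oplus V_j$, not depending on $J$, whose risk on type $J$ is at most $Ma+o(1)$ if $j\in J$, and at most $1+o(1)$ otherwise.*

Each family in Theorem 3.4 is a mixture of types. The blocks $V_{M+1},\dots,V_{2M}$ are too large to afford, and serve only to give every task exactly $M$ keys.

### 3.3 One Head for All Families

An in-context learner is not told the family, and its number of shots varies. In the *shared-head model*, the number of shots is uniform on $\{N,\dots,N+T-1\}$. One head, chosen to minimize the average risk, serves all families. Individual risks and optimal representations are defined using this head.

**Theorem 3.8** *In the shared-head model with unit-norm tasks, Observation 3.1 holds with an additional term $10(1+\sigma^2)\sqrt{(\log K)/T}$ on its right side. Theorem 3.4 holds unchanged whenever $1\le T=o(N)$.*

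Thus (1) is also the exact characterization for shared heads when $T\to\infty$ and $T=o(N)$.

## 4 INVERSE SCALING AND EMERGENCE

Theorem 3.3 reduces questions about task curves to questions about the inequalities (1). The proofs for this section are in Appendix B.

### 4.1 Recovery from Inverse Scaling

**Theorem 4.1** *(a) In every problem, for all sizes $R,S$,*
$$\sum_k\pi_k\big(r_k(S)-r_k(R)\big)_+\le F(S)-F(S+R). \tag{5}$$
*Consequently, for $\Delta>0$, at most $RF(R)/(\pi_k\Delta)$ sizes $S\ge R$ satisfy $r_k(S)\ge r_k(R)+\Delta$.*

*(b) Let $f:\{0,1,\dots\}\to[0,1]$ be convex and non-increasing, with $f(0)=1$ and $0<f(i)<1$ for a given $i$. For weights $(1-f(i),f(i))$, there is a profile with average $f$, attainable on every finite range, such that*
$$\sum_k\pi_k\big(v_k(j)-v_k(i)\big)_+=f(j)-f(j+i)\qquad\text{for all }j\ne i.$$

The bound in (a) does not involve $d$ or $N$. For $f(j)=(1+j)^{-\alpha}$, the worst-case deterioration is asymptotic to $\alpha i\,j^{-\alpha-1}$ as $j\to\infty$. It vanishes one power faster than the average risk.

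Inequality (5) is also a forecast. Any inverse scaling observed between sizes $R$ and $S$ certifies that the optimal average risk falls by at least that weighted amount between sizes $S$ and $S+R$.

### 4.2 Predicting Individual Tasks

**Theorem 4.2** *Let $v$ be attainable on $\{0,\dots,M\}$, and let*
$$\Phi=\min\{\bar v(B):B\subseteq[M],\ \operatorname{sum}(B)\le M+1\}.$$
*Its extension by $v(M+1)=u\in[0,1]^K$ is attainable if and only if $\sum_k\pi_ku_k\le\Phi$. In particular, suppose the next average is known to equal $\phi\le\Phi$. If $\pi_k\le\min(\phi,1-\phi)$, the next risk of family $k$ can still be any number in $[0,1]$.*

For such a family, any nontrivial guarantee needs information beyond the past curves and the average scaling law. The next result identifies when a family's entire curve is unconstrained.

**Theorem 4.3** *Let $K\ge2$ and $M\ge3$. Let $f:\{0,\dots,M\}\to[0,1]$ be convex and non-increasing, with $f(0)=1$. Every function $g:[M]\to[0,1]$ occurs as the curve of family 1 in an attainable profile with average $f$ if and only if*
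$$\pi_1\le\min\{f(M-1)-f(M),\ f(M)\}.$$

For the power law above, this threshold is asymptotic to $\alpha M^{-\alpha-1}$.

### 4.3 Gaussian Task Families

The priors in Theorem 3.4 are built from codebooks. However, complete loss of a task and equality in (5) both occur for block-isotropic Gaussian families like those in the examples of Ildiz et al. (2024).

**Proposition 4.4** *Let $\sigma=0$ and $d=N+1$, with standard basis $e_0,\dots,e_N$. Take*
$$\mathcal D_1=\mathcal N(0,e_0e_0^\top),\qquad \mathcal D_2=\mathcal N\big(0,(I-e_0e_0^\top)/N\big),\qquad \frac1N<\frac{\pi_1}{\pi_2}<\frac1{6\sqrt N}.$$
*For large $N$, the optimal representations at sizes $1$, $N$ and $N+1$ have risks exactly $(0,1)$, $(1,0)$ and $(0,0)$, respectively.*

## 5 DISCUSSION

With optimal heads, task competition is constrained only by the ability to concatenate representations. This constraint forces inverse scaling to reverse, yet leaves the next risk of a single task essentially free. Any further law for task curves must use additional assumptions on the tasks or the learner.

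The characterization has three limitations. It is approximate and rescales model size. Its priors are non-Gaussian and tuned to the number of shots, and we do not determine which profiles are attainable with Gaussian families alone. Finally, it does not cover the minimum-norm head of Ildiz et al. (2024), which cannot ignore a feature for just one family.

# Supplementary Materials

## A Proofs for Section 3

### A.1 The Merging Law

**Proof of Observation 3.1.** The subspace $W'=W_1+\dots+W_m$ has dimension at most $R$. The projection of a vector onto $W_i$ is a function of its projection onto $W'$. Hence $\mathcal R_k(W')\le\min_i\mathcal R_k(W_i)$ for every $k$. Average over $k$ and use $\mathcal R(W)\le\mathcal R(W')+\tau$. ■

### A.2 Codebooks

**Lemma A.1** *Let $n\ge2$ and $0<\rho<1$.*

*(a) If $u$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr(|u_1|\ge\rho)\le(1-\rho^2)^{(n-1)/2}$.*

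*(b) Let $(g_i,g_i')_{i\le n}$ be i.i.d. centered Gaussian pairs with positive variances and correlation at most $\theta<1$ in absolute value. Then*
$$\Pr\big(|\operatorname{corr}(g,g')|\ge\rho\big)\le\Big(\frac{1+\theta}{1-\theta}\Big)^{n/2}(1-\rho^2)^{(n-1)/2}.$$

**Proof.** (a) The variable $1-u_1^2$ has density proportional to $t^{q-1}(1-t)^{-1/2}$ on $(0,1)$, where $q=(n-1)/2$. For $z\in(0,1)$, substituting $t=zt'$ gives
$$\int_0^zt^{q-1}(1-t)^{-1/2}dt\le z^q\int_0^1t^{q-1}(1-t)^{-1/2}dt.$$
Take $z=1-\rho^2$.

(b) Rescale to unit variances. The covariance of a pair is at most $(1+\theta)I_2$ and has determinant at least $1-\theta^2$. Its density is therefore at most $\sqrt{(1+\theta)/(1-\theta)}$ times that of $\mathcal N(0,(1+\theta)I_2)$. Under the latter law, $g$ and $g'$ are independent and rotation invariant, so (a) applies. ■

**Proof of Lemma 3.5.** Draw all codewords independently and uniformly from the unit spheres of their blocks. For large $L$, every block has dimension at least $d_0$.

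(a) By Lemma A.1(a), a given pair fails with probability at most $\exp(-\delta^4(d_0-1)/8)$. There are $e^{O(N)}$ pairs, and $\delta^4d_0/N=\sqrt{d_0/N}\to\infty$. So (a) holds with probability tending to one.

(b) This follows from (a). Suppose $q\ge1$ codewords satisfy $|\langle c,z\rangle|>\delta$. Summing them with suitable signs gives
$$q\delta<\Big\|\sum\pm c\Big\|\le\sqrt{q+q^2\delta^2/2},$$
so $q<2/\delta^2$.

(c) For a symmetric operator $0\preceq A\preceq I$ on $V_j$, let $G(A)$ be the average of $|c^\top Ac-\operatorname{tr}(A)/d_j|$ over $C_j$. For a uniform unit vector, $c^\top Ac$ has mean $\operatorname{tr}(A)/d_j$ and variance at most $2/d_j\le\delta^2$. Hoeffding's inequality gives
$$\Pr(G(A)>2\delta)\le e^{-2\delta^2|C_j|}.$$
These operators have a $\delta$-net in operator norm of size at most $(3/\delta)^{d_j^2}$. Since $|C_j|$ grows faster than every power of $L$, a union bound gives $G\le2\delta$ on the net with probability tending to one. The function $G$ is 2-Lipschitz, so $G\le4\delta$ everywhere. Apply this to $A=\Pi_jP\Pi_j$. ■

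### A.3 Partial Keys

**Proof of Proposition 3.6.** Revealing $s$ can only reduce the risk, so by symmetry take $s=1$. Number the components of (4) as $c_0,\dots,c_M$, and relabel their blocks and codebooks accordingly. Their energies are $a_0=b$ and $a_u=a$ for $u\ge1$.

If the claim fails, it fails along a sequence of $L$ and $W$ for which $J$ is fixed and each $p_u(W)$ converges to a limit $p_u$. We work along such a sequence. Then $p_0=1$ and $p_u\le1-\eta$ for $u\ge1$. Define
$$m=\lfloor(1+2\gamma)N\rfloor,\qquad \beta_{<u}=\sum_{i<u}\sqrt{a_i}\,c_i,\qquad \nu_u=\nu-\sum_{i<u}a_ip_i\ge\sigma^2.$$
We have $\nu_0/\nu_1=\nu/w$. For $u\ge1$, we have $\log(\nu_u/\nu_{u+1})\le a(1-\eta)/\sigma^2$. Thus (2) gives
$$\log|C_u|\ge\frac m2\log\frac{\nu_u}{\nu_{u+1}}\qquad(0\le u\le M). \tag{6}$$
By Lemma 3.5(c), and by Lemma 3.5(b) with $z=Pc_{u'}$, we have in probability
$$\|Pc_u\|^2\to p_u,\qquad \langle c_u,Pc_{u'}\rangle\to0\quad(u\ne u'). \tag{7}$$

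*Step 1: information about each component.* We claim that
$$I(c_u;Z_m\mid c_{<u})\ge\frac m2\log\frac{\nu_u}{\nu_{u+1}}-o(m). \tag{8}$$
This is trivial if $p_u=0$. Otherwise set $\rho_u=\sqrt{a_up_u/\nu_u}$, so that $1-\rho_u^2=\nu_{u+1}/\nu_u$, and fix $0<\rho<\rho_u$.

Since the components are independent, the left side of (8) equals $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$ for the following two laws of $(c,Z_m,c_{<u})$. Under $\mathbb P_1$, $c=c_u$. Under $\mathbb P_0$, $c$ is uniform on $C_u$ and independent of everything else. Consider the event
$$E=\Big\{\|Pc\|^2\ge p_u/2,\quad \big|\operatorname{corr}(y-XP\beta_{<u},\,XPc)\big|\ge\rho\Big\},$$
which is determined by $(c,Z_m,c_{<u})$.

Under either law, conditionally on $\beta$ and $c$, the coordinates of the two vectors in $E$ form i.i.d. centered Gaussian pairs. Their variances are $\|\beta-P\beta_{<u}\|^2+\sigma^2$ and $\|Pc\|^2$. Their covariance is $\langle c,z\rangle$, where
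$$z=P(\beta-\beta_{<u}),\qquad\|z\|\le1.$$

Under $\mathbb P_1$, (7) shows that these three quantities converge in probability to $\nu_u$, $p_u$ and $\sqrt{a_u}\,p_u$. The limiting correlation is $\rho_u>\rho$. By the law of large numbers, $\mathbb P_1(E)\to1$.

Under $\mathbb P_0$, Lemma 3.5(b) shows that $|\langle c,z\rangle|>\delta$ has probability at most $2/(\delta^2|C_u|)$. For every other $c$ with $\|Pc\|^2\ge p_u/2$, the correlation is at most $\delta/(\sigma\sqrt{p_u/2})=o(1)$ in absolute value. Lemma A.1(b) and (6) give
$$\mathbb P_0(E)\le\frac{2}{\delta^2|C_u|}+e^{o(m)}(1-\rho^2)^{m/2}\le e^{o(m)}(1-\rho^2)^{m/2}.$$
By data processing,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(E)\log\frac1{\mathbb P_0(E)}-\log2.$$
Divide by $m$, take the lower limit, and let $\rho\uparrow\rho_u$. This proves (8).

*Step 2: comparison with pure noise.* Let $Q$ be the law of $Z_m$ in which the labels are replaced by i.i.d. $\mathcal N(0,\nu)$ variables independent of the features. In the true model, given $\beta$ and $Px_i$, the label has law $\mathcal N(x_i^\top P\beta,\nu-\|P\beta\|^2)$. Therefore
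$$I(\beta;Z_m)+\mathrm{KL}(\mathbb P_{Z_m}\|Q)=\mathbb E\,\mathrm{KL}(\mathbb P_{Z_m\mid\beta}\|Q)=\frac m2\,\mathbb E\log\frac{\nu}{\nu-\|P\beta\|^2}.$$
By (7) and bounded convergence, the right side is $\frac m2\log(\nu/\nu_{M+1})+o(m)$. Summing (8) over $u$ with the chain rule gives
$$I(\beta;Z_m)\ge\frac m2\log\frac{\nu}{\nu_{M+1}}-o(m).$$
Hence $\mathrm{KL}(\mathbb P_{Z_m}\|Q)=o(N)$.

*Step 3: prediction.* Let $\kappa_n=I(y_{n+1};Z_n,Px_{n+1})$. Since $\|\beta\|=1$, each label has marginal law $\mathcal N(0,\nu)$. The chain rule thus gives
$$\mathrm{KL}(\mathbb P_{Z_m}\|Q)=\sum_{n=0}^{m-1}\kappa_n.$$
The samples are exchangeable, so $\kappa_n$ is non-decreasing. For $n\le(1+\gamma)N$, it follows that
$$\kappa_n\le\frac{o(N)}{\gamma N-1}=o(1).$$
The Gaussian law maximizes entropy at a given variance. Hence any predictor of $y_{n+1}$ from $(Z_n,Px_{n+1})$ has mean squared error at least $\nu e^{-2\kappa_n}$. Subtracting $\sigma^2$, its excess risk is at least $1-2\nu\kappa_n=1-o(1)$. ■

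### A.4 A Full Key

**Proof of Proposition 3.7.** Since $\nu-b=w$, (3) lets us choose $\rho_1,\rho_2>0$ with
$$\rho_1^2<\frac{b+a}{\nu},\qquad h_0+h_1<-\tfrac12\log(1-\rho_1^2),$$
$$\rho_2^2<\frac{b}{\nu-a},\qquad h_0<-\tfrac12\log(1-\rho_2^2).$$
Say that a triple $(t,c,c')\in\{\pm1\}\times C_0\times C_j$ *passes* if
$$\big|\operatorname{corr}\big(y,X(\sqrt b\,c+\sqrt a\,c')\big)\big|\ge\rho_1\quad\text{and}\quad\big|\operatorname{corr}(ty-\sqrt a\,Xc',Xc)\big|\ge\rho_2.$$
If some triple passes, the head takes the first one and sets $\hat\beta=\operatorname{sign}\langle y,Xc\rangle\sqrt b\,c$. Otherwise it sets $\hat\beta=0$. It predicts $x^\top\hat\beta$. This uses only features in $V_0\oplus V_j$, and its risk is $\mathbb E\|\hat\beta-\beta\|^2$.

Fix $\beta$ as in (4). With probability $1-o(1)$, no triple with $c\ne c_0$ passes. There are two cases.

- Suppose $j\notin J$, or $j\in J$ and $c'\ne c_j$. By Lemma 3.5(a), the population correlation in the first test is $O(\delta^2)$. By Lemma A.1(b), the probability that any such triple passes is at most $|C_0||C_j|e^{o(N)}(1-\rho_1^2)^{N/2}=o(1)$.
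- Suppose $j\in J$ and $c'=c_j$. In the second test, the covariance is $t\langle\beta,c\rangle=O(\delta^2)$, and the variances are at least $\sigma^2$ and $1$. The probability that any such triple passes is at most $2|C_0|e^{o(N)}(1-\rho_2^2)^{N/2}=o(1)$.

Also, $\operatorname{sign}\langle y,Xc_0\rangle=s$ with probability $1-o(1)$. So with probability $1-o(1)$, the output is $0$ or $s\sqrt b\,c_0$. These have squared errors $1$ and $Ma<1$.

If $j\in J$, the true triple $(s,c_0,c_j)$ has squared population correlations $(b+a)/\nu$ and $b/(\nu-a)$ in the two tests. It therefore passes with probability $1-o(1)$, and the output is then nonzero. All these estimates are uniform in $\beta$, and $\|\hat\beta-\beta\|^2\le4$ always. Both risk bounds follow. ■

### A.5 Realization and Characterization

**Proof of Theorem 3.4.** We first make (1) strict. Define
$$v'_k(j)=(1-\epsilon/2)\,v_k(j)+(\epsilon/2)(1-j/M).$$
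This profile is within $\epsilon/2$ of $v$. If $j\ge1$, $\operatorname{sum}(B)\le j$ and $B\ne\{j\}$, then every element of $B\cup\{0\}$ is at most $j-1$. So (1) gives
$$\bar v'(B)\ge\bar v'(j)+\frac{\epsilon}{2M}>\bar v'(j)+4\tau. \tag{9}$$

Use the construction of Section 3.2 with $\eta=\epsilon/(2M+2)$ and $Ma=\min(\tau,\eta\sigma^2)$. To draw a task from family $k$, draw $U$ uniformly from $[0,1]$ and use the type
$$J=\{i\in[M]:v'_k(i)<U\}\ \cup\ \{M+i:i\in[M],\ v'_k(i)\ge U\}.$$
For every $B\subseteq[M]$,
$$\Pr(J\cap B=\emptyset)=v'_k(B). \tag{10}$$

Let $W$ be $\tau$-optimal at a size $R\in[jL,(j+1-\epsilon)L]$. Take $L$ large enough that $d_0\le\eta L$ and that the $o(1)$ terms in Propositions 3.6 and 3.7 are at most $\tau$.

*Upper bound on the average.* For $j\ge1$, the subspace $V_0\oplus V_j$ has dimension $jL\le R$. By Proposition 3.7 and (10), its average risk is at most $\bar v'(j)+2\tau$. Thus
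$$\mathcal R(W)\le\bar v'(j)+3\tau. \tag{11}$$
This also holds for $j=0$, since $\bar v'(0)=1$.

*Lower bound for each family.* Put $W'=W+V_0$ and
$$B=\{i\in[2M]:p_i(W')>1-\eta\}.$$
We have $\sum_{i\ge1}p_i(W')d_i=\dim W'-d_0\le R$ and $d_i\ge(1-\eta)iL$. Hence
$$(1-\eta)^2\operatorname{sum}(B)\le j+1-\epsilon<(1-\eta)^2(j+1).$$
Therefore $\operatorname{sum}(B)\le j$, and in particular $B\subseteq[M]$. Reveal $J$ to the head. Proposition 3.6 applies to $W'$ whenever $J\cap B=\emptyset$, so (10) gives
$$\mathcal R_k(W)\ge\mathcal R_k(W')\ge v'_k(B)-\tau. \tag{12}$$

*Conclusion.* Together, (11) and (12) give $\bar v'(B)\le\bar v'(j)+4\tau$. For $j\ge1$, (9) forces $B=\{j\}$. For $j=0$, $B$ is empty. In both cases $v'_k(B)=v'_k(j)$.

The numbers $\mathcal R_k(W)-v'_k(j)+\tau$ are therefore nonnegative, with weighted sum at most $4\tau$. Each is at most $4\tau/\pi_k\le\epsilon/2$. Hence $|\mathcal R_k(W)-v'_k(j)|\le\epsilon/2$, which proves the theorem. ■

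**Proof of Theorem 3.3.** Sufficiency follows from Theorem 3.4. For necessity, (1) is trivial when $B$ is empty. Otherwise apply Observation 3.1 to $(W^*_{iL})_{i\in B}$ and $W^*_{jL}$. This gives $\bar v(j)\le\bar v(B)+2\epsilon$ for every $\epsilon>0$. ■

### A.6 Shared Heads

**Proof of Theorem 3.8.** Write $\widetilde{\mathcal R}_k$ for the risks of the shared head and $\mathcal R_k$ for those of the family-specific heads, both averaged over the number of shots. Then $\widetilde{\mathcal R}_k\ge\mathcal R_k$.

Fix $W$ and draw the family $k$ from $\pi$. With $n$ shots, let $p$ be the conditional density of $y_{n+1}$ given $(Z_n,Px_{n+1},k)$. Let $q$ be its conditional density given only $(Z_n,Px_{n+1})$. The optimal heads are the means of $p$ and $q$, so their average risks differ by $\mathbb E\big(\int y(p-q)\big)^2$.

Put $H^2=\int(\sqrt p-\sqrt q)^2$, which is at most $\min(2,\mathrm{KL}(p\|q))$. Then
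$$\mathbb EH^4\le2I_n,\qquad I_n=I(k;y_{n+1}\mid Z_n,Px_{n+1}).$$
By Cauchy–Schwarz,
$$\Big(\int y(p-q)\Big)^2\le2H^2\int y^2(p+q).$$
Take expectations, apply Cauchy–Schwarz again, and use $\mathbb Ey^4=3\nu^2$. The risk difference is at most
$$2\sqrt{2I_n}\cdot2\sqrt3\,\nu\le10\nu\sqrt{I_n}.$$
The chain rule gives $\sum_nI_n\le\log K$. Averaging over the $T$ values of $n$ yields
$$\widetilde{\mathcal R}(W)\le\mathcal R(W)+10\nu\sqrt{(\log K)/T}.$$
Apply this to $W'=W_1+\dots+W_m$, and use $\mathcal R_k(W')\le\min_i\widetilde{\mathcal R}_k(W_i)$. This proves the first claim.

For the second claim, the proof of Theorem 3.4 uses the risks only through (11) and (12). The head in Proposition 3.7 is shared and can discard extra shots, so (11) persists. For large $L$ we have $T\le\gamma N$, so Proposition 3.6 and $\widetilde{\mathcal R}_k\ge\mathcal R_k$ give (12). ■

## B Proofs for Section 4

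**Proof of Theorem 4.1.** (a) Observation 3.1 gives
$$F(S+R)\le\sum_k\pi_k\min\{r_k(S),r_k(R)\}=F(S)-\sum_k\pi_k\big(r_k(S)-r_k(R)\big)_+ .$$
Sum (5) over $S\ge R$. The right side telescopes to at most $\sum_{S=R}^{2R-1}F(S)\le RF(R)$. Each size counted in the statement contributes at least $\pi_k\Delta$ to the left side.

(b) Set $v(i)=(0,1)$. For $j\ne i$, set
$$v_1(j)=\frac{f(j)-f(j+i)}{1-f(i)},\qquad v_2(j)=\frac{f(j+i)}{f(i)}.$$
Both expressions equal one at $j=0$. They are nonnegative and non-increasing, the first by convexity. The average is $f$, and the claimed equality is immediate.

It remains to check (1) for nonempty $B$ with $\operatorname{sum}(B)\le j$. If $i\notin B$ or $B=\{i\}$, then $\bar v(B)=f(\max B)\ge f(j)$. Otherwise let $\ell=\max(B\setminus\{i\})$. Then $\bar v(B)=f(\ell+i)\ge f(j)$, because $\ell+i\le j$. Theorem 3.3 applies. ■

**Proof of Theorem 4.2.** The only new inequalities in (1) have $j=M+1$. A set containing $M+1$ with sum at most $M+1$ is a singleton, and its inequality is trivial. The remaining inequalities say exactly that $\sum_k\pi_ku_k\le\Phi$.

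For the last claim, choose any $u_k\in[0,1]$ and give every other family the risk $(\phi-\pi_ku_k)/(1-\pi_k)$. This lies in $[0,1]$ and makes the average $\phi$. ■

**Proof of Theorem 4.3.** For necessity, take $g(1)=0$ and $g(M-1)=g(M)=1$. Then $f(M)\ge\pi_1$. Inequality (1) with $B=\{1,M-1\}$ gives $f(M)\le f(M-1)-\pi_1$.

For sufficiency, convexity gives $f(j-1)-f(j)\ge\pi_1$ for all $j\in[M]$. In particular, $\pi_1\le f(j)\le1-\pi_1$ for these $j$. Set $g(0)=1$ and $v_1=g$, and give every other family the curve
$$v_2=\frac{f-\pi_1g}{1-\pi_1}.$$
This curve lies in $[0,1]$. It is non-increasing because
$$(1-\pi_1)v_2(j)\le f(j)\le f(j-1)-\pi_1\le(1-\pi_1)v_2(j-1).$$
If $\operatorname{sum}(B)\le j$ and $B\ne\{j\}$, all elements of $B$ are below $j$. Hence $\bar v(B)\ge(1-\pi_1)v_2(j-1)\ge f(j)$, which is (1). ■

**Proof of Proposition 4.4.** The unobserved part of the query is centered and independent of $\beta$ and of everything the head sees. Thus
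$$\mathcal R_k(W)\ge\mathbb E_{\mathcal D_k}\|(I-P)\beta\|^2. \tag{13}$$
Solving the noiseless equations shows that $\operatorname{span}(e_0)$, $e_0^\perp$ and $\mathbb R^d$ have risks $(0,1)$, $(1,0)$ and $(0,0)$. This settles size $N+1$.

*Size 1.* For a unit vector $u$, (13) gives
$$\mathcal R(\operatorname{span}u)\ge1-\pi_1u_0^2-\pi_2(1-u_0^2)/N.$$
Since $\pi_1>\pi_2/N$, the unique optimum is $\operatorname{span}(e_0)$.

*Size $N$.* Any candidate is contained in a hyperplane $W$. After a rotation fixing $e_0$, its normal is $u=\cos\theta\,e_0+\sin\theta\,e_1$. By (13), $\mathcal R_1(W)\ge\cos^2\theta$.

For family 2, reveal the coordinate $\beta_1=g/\sqrt N$, where $g\sim\mathcal N(0,1)$, and subtract the observed part of its contribution from each label. What remains is a Gaussian linear model for $\beta_2,\dots,\beta_N$. Its prior covariance is $I/N$, its design $G$ is an $N\times(N-1)$ standard Gaussian matrix, and its noise variance is $\zeta=g^2\sin^2\theta/N$.

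For $\zeta>0$, the posterior covariance is $\zeta(N\zeta I+G^\top G)^{-1}$. Restricting to the event $|g|\le1$, on which $N\zeta\le1$, gives
$$\mathcal R_2(W)\ge\frac{\sin^2\theta}{N}\,\mathbb E\big[g^2\mathbf 1_{|g|\le1}\big]\,\psi,\qquad \psi=\mathbb E\operatorname{tr}(I+G^\top G)^{-1}.$$

To bound $\psi$, let $g_1$ be the first column of $G$ and $G_-$ the remaining columns. The Schur complement formula gives
$$\big[(I+G^\top G)^{-1}\big]_{11}=\frac1{1+g_1^\top(I+G_-G_-^\top)^{-1}g_1}.$$
Removing one column raises $\operatorname{tr}(I+GG^\top)^{-1}$ by at most one, and this trace has mean $\psi+1$. The denominator therefore has mean at most $\psi+3$. Jensen's inequality gives $\psi\ge(N-1)/(\psi+3)$, so $\psi\ge\sqrt{N-1}-3/2$.

Since $\mathbb E[g^2\mathbf 1_{|g|\le1}]>0.19>1/6$, for large $N$ we obtain
$$\mathcal R(W)\ge\pi_1\cos^2\theta+\frac{\pi_2}{6\sqrt N}\sin^2\theta.$$
This exceeds $\pi_1=\mathcal R(e_0^\perp)$ unless $\sin\theta=0$. Hence $e_0^\perp$ is optimal, and every optimum is contained in it. Such an optimum has risk one on family 1 and average risk $\pi_1$, so its risks are $(1,0)$. ■
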